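# The Price of Unknown Arrival Rates in Multi-way Dynamic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a planner in a dynamic multi-way matching market loses, on a given instance, by not knowing the arrival rates. The answer depends on the benchmark. Against the fluid relaxation, the loss is always small. We give a policy that knows only the network and the rewards, and whose regret at all times is, on every instance, within a polylogarithmic factor of the best achievable with known rates, up to a rounding term. The constants do not depend on the network, and no general position condition is needed. Under a positive general position gap, a variant has a guarantee that is independent of the horizon. Against the hindsight optimum, the loss can be exponential. On a three-way network with $n$ types and unit rewards, a greedy policy that knows the rates has regret $O(1)$, while every policy that does not has regret $e^{\Omega(n)}$ under one of two candidate rate vectors.

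## 1. Introduction

In a dynamic matching market, agents of $n$ types arrive one at a time and wait. A planner removes them in groups, chosen from $d$ match types, and earns a reward for each group. The aim is to keep the cumulative reward close to the best possible in every period.

Bounded regret is achievable when the arrival rates have a positive general position gap (GPG) $\epsilon$ (Kerimov et al., 2024; Gupta, 2024). Wei et al. (2023) showed that this remains true when the rates are unknown. For a fixed network, their primal-dual policy has regret $O(1/\epsilon)$ when it is given the rates and $O(1/\epsilon^2)$ when it is not. The latter version, which they call *blind*, also has larger regret in their simulations.

These comparisons concern one policy. They do not show whether the information itself is valuable. A worst-case bound in $\epsilon$ would not show it either, because instances with the same gap can differ widely in difficulty. We therefore ask:

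> Can one blind policy do nearly as well, on every instance, as the best policy designed for that instance?

We answer this for both of the usual benchmarks. The literature defines regret against the hindsight optimum and typically bounds it through the fluid relaxation.

- **Against the fluid relaxation, yes.** A blind policy is within a factor $O(\log^3(dT))$ of the optimum at every horizon $T$, up to a rounding term (Theorem 1). With a positive gap, a variant achieves the factor $O(\log^3(d/\epsilon))$ over the infinite horizon (Theorem 2). Any known-rate guarantee proved through the fluid relaxation therefore transfers to unknown rates.
- **Against the hindsight optimum, no.** The ratio can be exponential in $n$ (Theorem 3). A large ratio requires types with small shadow prices: if all shadow prices are comparable to the largest reward, the answer is again yes (Corollary 2).

Our policy schedules matches at a base rate plus a linear response to recent arrivals. It keeps margins in the match rates and the inventories to absorb that response. We first show that any good policy implies the existence of a response with cheap margins.

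The main difficulty is learning such a response. It has far more parameters than there are observations, and its margins may be cheap only because of noise in the sample. We avoid uniform convergence by a reflection argument. If $\nu$ is the sample used for the design and $\nu'$ is a fresh sample, then $\nu'$ is the midpoint of $\nu$ and $2\nu'-\nu$. The second point is itself a typical perturbation of the true rates. By convexity, a constant fraction of *any* margin that is cheap at $\nu$ is cheap at $\nu'$.

### 1.1. Related Literature

*Dynamic Matching with Constant Regret.* Kerimov et al. (2024, 2025) and Gupta (2024) obtain regret of order $1/\epsilon$ from an optimal basis of the fluid relaxation. Kerimov et al. (2026) attain this order with static priorities in two-way networks, and He et al. (2026) treat abandonment. These policies use the rates to select matches. To our knowledge, the bound of Wei et al. (2023) is the best published one for unknown rates, and earlier work does not compare blind and informed policies instance by instance with network-independent constants. We borrow the separation of scheduled and realized matches from Nazari and Stolyar (2019) and Wei et al. (2023).

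*Learning in Resource Allocation.* Agrawal et al. (2014) re-solve a sampled linear program at geometrically spaced times. Jasin (2015) and Chen et al. (2022) study revenue management with unknown demand. There, resources are available at the outset and regret is measured at the final time. Bumpensanti and Wang (2020) show that the two benchmarks can be far apart in that setting.

*Linear Responses and Safety Stocks.* Linear decision rules with conic margins go back to Charnes and Cooper (1963); see also Ben-Tal et al. (2004) and Jasin (2014). Safety stocks are standard in queueing control (Harrison, 1998) and were used in matching by Bušić and Meyn (2015). Our comparison with policies that see the future is in the spirit of information relaxation (Brown et al., 2010).

## 2. Model Setup

We use the model of Wei et al. (2023). There are $n\ge2$ agent types and $d>n$ match types. Column $M_m$ of $M\in\{0,1\}^{n\times d}$ lists the types in match $m$, whose reward is $r_m\in[0,r_{\max}]$. Every type has a self-match. The arrivals $A(1),A(2),\dots$ are i.i.d. standard basis vectors with mean $\lambda>0$, and $\bar A(t)=\sum_{t'\le t}A(t')$.

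A policy performs matches $y(t)\in\mathbb Z^d_{\ge0}$ in period $t$. With $Y(t)=\sum_{t'\le t}y(t')$, it must keep $q(t)=\bar A(t)-MY(t)\ge0$. A policy is *blind* if it uses only $M$, $r$ and the arrivals so far.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Inequalities, absolute values, and positive and negative parts of vectors are entrywise.

### 2.1. Performance Measure

Let $\mathsf R^{\pi,t}=r\cdot Y(t)$, and let $\mathsf R^{*,t}$ be the largest reward obtainable from the first $t$ arrivals. Let $x^*$ solve the fluid relaxation $\max\{r\cdot x: Mx=\lambda,\ x\ge0\}$. The regret and the fluid regret at all times up to $T\le\infty$ are

$$\mathrm{Reg}^\pi_T=\sup_{t\le T}\mathbb E[\mathsf R^{*,t}-\mathsf R^{\pi,t}],\qquad \mathrm{FReg}^\pi_T=\sup_{t\le T}\mathbb E[t\,r\cdot x^*-\mathsf R^{\pi,t}].$$

The fluid value bounds the expected hindsight value from above. Hence, with $\Gamma_T=\sup_{t\le T}\mathbb E[t\,r\cdot x^*-\mathsf R^{*,t}]$,

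$$\mathrm{Reg}^\pi_T\le \mathrm{FReg}^\pi_T\le \mathrm{Reg}^\pi_T+\Gamma_T.\tag{1}$$

We write $\mathrm{Reg}^*_T$ and $\mathrm{FReg}^*_T$ for the infima over all policies. These policies may know $\lambda$ and $T$, and may even see future arrivals.

## 3. Main Results

### 3.1. Fluid Relaxation with Margins and General Position Gap

Let $c(U)=M^\top U-r$. Fix an optimal solution $U^*$ of the dual problem $\min\{\lambda\cdot U:c(U)\ge0\}$, and put $c^*=c(U^*)$. Then $0\le U^*\le r_{\max}$. Match $m$ is *tight* if $c^*_m=0$.

**Definition 1.** The gap $\epsilon=\epsilon(\lambda)$ is the radius of the largest Euclidean ball around $\lambda$ inside the cone generated by the tight columns of $M$.

If $\epsilon>0$, then $U^*$ is the unique dual optimum throughout the interior of this ball. So $\epsilon(\cdot)$ is well defined and 1-Lipschitz. Also $\epsilon\le\min_i\lambda_i$. By the optimality conditions, $\epsilon$ is at least the GPG of Wei et al. (2023).

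Our policy solves a fluid problem in which match rates must be at least $s\ge0$ and agents are set aside at rate $b\ge0$. For $\nu\in\mathbb R^n$, let

$$\Phi(s,b;\nu)=\max_{x\ge s}\ \big\{r\cdot x-2r_{\max}\|(Mx+b-\nu)^+\|_1\big\}.\tag{2}$$

The *cost of the margins* is $G(s,b;\nu)=U^*\cdot\nu-\Phi(s,b;\nu)$. With $\mathcal U=\{U\in[0,2r_{\max}]^n:c(U)\ge0\}$, linear programming duality gives

$$G(s,b;\nu)=\max_{U\in\mathcal U}\big\{c(U)\cdot s+U\cdot b-(U-U^*)\cdot\nu\big\}\ \ge\ c^*\cdot s+U^*\cdot b.\tag{3}$$

Thus $G$ is jointly convex, nondecreasing in $(s,b)$, and $2r_{\max}$-Lipschitz in $b$ for the $\ell_1$ norm. If $\nu$ is a probability vector, then

$$\|s\|_1+\|b\|_1-2\ \le\ G(s,b;\nu)/r_{\max}\ \le\ 2n\|s\|_1+2\|b\|_1+1,\tag{4}$$

where the lower bound uses $U=2r_{\max}\mathbf 1$. Finally, if $x$ attains (2) and $\omega=(Mx+b-\nu)^+$, then

$$G(s,b;\nu)\ge c^*\cdot x+U^*\cdot(\nu-Mx+\omega)+r_{\max}\|\omega\|_1,\qquad \nu-Mx+\omega\ge b.\tag{5}$$

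### 3.2. The Blind Policy

A *response* of length $H$ is a sequence $u(0),\dots,u(H-1)$ of $d\times n$ matrices. Its *residual* is

$$g(k)=I-M\sum_{l<k}u(l).$$

Given a base rate $x$ and an estimate $\nu$, the response produces the fractional schedule

$$x(t)=x+\sum_{0\le k<t}u(k)\big(A(t-k)-\nu\big),\qquad X(t)=\sum_{0\le t'<t}x(t').\tag{6}$$

Collecting the coefficient of each arrival gives the resulting inventory:

$$\bar A(t)-MX(t)=t(\nu-Mx)+\sum_{0\le k<t}g(k)\big(A(t-k)-\nu\big).\tag{7}$$

For a finitely supported sequence $f$ of vectors in $\mathbb R^n$, define

$$\|f\|_{\nu,\kappa}^2=\sum_{i}\Big(\nu_i\sum_kf_i(k)^2+\kappa\max_kf_i(k)^2\Big).$$

Let $u_m$ and $g_i$ denote rows of $u$ and $g$, viewed as sequences indexed by $0\le k<H$. The *margins* of $u$ at $(\nu,\kappa)$ are

$$s_m=30\sqrt\kappa\,\|u_m\|_{\nu,\kappa},\qquad b_i=30\sqrt\kappa\,\|g_i\|_{\nu,\kappa}.$$

They will bound the random sums in (6) and (7), respectively.

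Epoch $j\ge0$ consists of periods $2^j,\dots,2^{j+1}-1$. Let $T_j=2^j$ be its length and $\nu_j$ its empirical arrival distribution. Put $\kappa_j=40\ln(dT_j)$ and $b^0=b^1=0$.

**Algorithm 1 (Blind matching with learned margins).**

*The scheduling process.* Schedule nothing in epochs 0 and 1. At the start of epoch $j$:

1. If $j\ge1$, choose a response $u^{j+1}$ of length $T_{j+1}$ that maximizes $\Phi(3s,6b/T_{j+1};\nu_{j-1})$, where $(s,b)$ are its margins at $(\nu_{j-1},\kappa_{j+1})$. Call these margins $(s^{j+1},b^{j+1})$.
2. If $j\ge2$, choose $x$ attaining $\Phi(s^j,b^{j+1}/T_j;\nu_{j-1})$. During the epoch, schedule by (6) with $(x,u^j,\nu_{j-1})$, counting time from the start of the epoch.

*The realization process.* Let $X(t)$ be the total scheduled over all epochs, and $\bar X(t)=\max_{t'\le t}X(t')$ entrywise. Keep a fractional pool $z$, initially zero. In each period:

1. Add $\bar X(t)-\bar X(t-1)$ to $z$.
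2. Replace $z$ by a basic optimal solution of $\max\{r\cdot z':Mz'=Mz,\ z'\ge0\}$, and move $\lfloor z\rfloor$ to a list of pending matches.
3. Perform pending matches until each remaining one lacks an agent.

Thus epoch $j$ builds the safety stock $b^{j+1}$ for the next epoch. The design step is a second-order cone program of size polynomial in $d$ and $T_j$. Its optimum is attained, by (4).

**Theorem 1.** *For every instance and every $T\ge1$, the blind policy $\pi$ of Algorithm 1 satisfies*

$$\mathrm{FReg}^\pi_T\le C\log^3(dT)\,\big(\mathrm{FReg}^*_T+nr_{\max}\big).$$

With a positive gap, the policy can eventually stop redesigning.

**Theorem 2.** *There is a blind policy $\pi$ such that, whenever $\epsilon>0$,*

$$\mathrm{FReg}^\pi_\infty\le C\log^3(d/\epsilon)\,\big(\mathrm{FReg}^*_\infty+nr_{\max}\big).$$

This policy does not know $\epsilon$. It is described and analyzed in Appendix A. As one application, the dependence on $1/\epsilon^2$ in Wei et al. (2023, Theorem 1) becomes nearly linear in $1/\epsilon$. Let $B$ be one plus the largest match size.

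**Corollary 1.** *If $\lambda$ has a GPG of $\epsilon'>0$ in the sense of Wei et al. (2023), the policy of Theorem 2 has regret at most $C\log^3(d/\epsilon')\,(B+\sqrt nBr_{\max}/\epsilon')$ at all times.*

### 3.3. The Hindsight Benchmark

**Corollary 2.** *Suppose $\epsilon>0$. The policy of Theorem 2 satisfies*

$$\mathrm{Reg}^\pi_\infty\le C\log^3(d/\epsilon)\,\big(\mathrm{Reg}^*_\infty+\Gamma_\infty+nr_{\max}\big).$$

*If also $U^*_{\min}=\min_iU^*_i>0$, then*

$$\mathrm{Reg}^\pi_\infty\le C\,\frac{r_{\max}}{U^*_{\min}}\log^3(d/\epsilon)\,\big(\mathrm{Reg}^*_\infty+nr_{\max}\big).$$

The next theorem shows that no blind policy satisfies the first bound with $\Gamma_\infty$ removed.

**Theorem 3.** *There are absolute constants $c_0,\eta_0,C>0$ with the following property. For each $n=4k+3$ there is a network with $n$ types, matches of size at most three, and rewards in $\{0,1\}$. For each $\eta\in[e^{-c_0n},\eta_0]$, it has two rate vectors, both with gap at least $\eta/n$, such that:*

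1. *for each of them, a nonanticipating greedy policy has $\mathrm{Reg}^\pi_\infty\le C$;*
2. *every nonanticipating policy, even a randomized one that knows the two candidates, has $\mathrm{Reg}^\pi_\infty\ge1/(C\eta)$ under at least one of them.*

The choice $\eta=e^{-c_0n}$ gives the exponential separation.

## 4. Analysis of the Blind Policy

The fluid regret in period $t$ is the expectation of

$$\mathrm{Loss}(t)=U^*\cdot\bar A(t)-r\cdot Y(t)=U^*\cdot q(t)+c^*\cdot Y(t)\in[0,r_{\max}t].$$

Section 4.1 splits this loss into one charge per epoch. Section 4.2 shows that cheap margins exist at the true rates. Section 4.3 shows that the learned margins are also cheap.

We use the minimax theorem of Sion (1958) in the following form. If a continuous function is convex in one variable, and affine in another that ranges over a compact convex set, then the infimum over the first and the maximum over the second can be interchanged. We also need two technical lemmas.

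**Lemma 1.** *Let $\kappa\ge1$ and $\|f\|_{\lambda,\kappa}\le\sigma$.*

*(a) Let $Z=\sum_kf(k)\cdot(A_k-\lambda)$, where the $A_k$ are independent arrivals. Then $\mathbb P\{|Z|>2\sqrt\kappa\sigma\}\le2e^{-\kappa}$. If $\sigma>0$, then also $\mathbb E(\pm Z-a)^+\le\sigma e^{\kappa-\sqrt\kappa a/\sigma}$ for all $a$.*

*(b) Suppose $f$ has length $T$, and let $F=\sum_ka_kf(k)$ with all $a_k\in[0,1]$. If $\nu$ is the mean of $S\ge T/4$ independent arrivals, then $\mathbb P\{|F\cdot(\nu-\lambda)|>8\sqrt\kappa\sigma\}\le2e^{-\kappa}$.*

*Proof.* Assume $\sigma>0$ and let $\theta=\pm\sqrt\kappa/\sigma$. All entries of $\theta f$ lie in $[-1,1]$, where $e^w\le1+w+w^2$. Hence $\mathbb Ee^{\theta Z}\le\exp(\theta^2\sum_{k,i}\lambda_if_i(k)^2)\le e^\kappa$, which gives (a).

By Cauchy–Schwarz, the sequence consisting of $S$ copies of $F/S$ has norm at most $4\sigma$. Applying (a) to it gives (b). Q.E.D.

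Let $\ell_i=\lceil\kappa/\lambda_i\rceil$. The *smoothing* of a sequence $f$ on $\mathbb Z$ is $\tilde f_i(k)=\ell_i^{-1}\sum_{0\le l<\ell_i}f_i(k-l)$. We smooth matrix sequences row by row. This commutes with multiplication by a fixed matrix on the left.

**Lemma 2.** $\|\tilde f\|_{\lambda,\kappa}\le\sqrt2\,\|f\|_{\lambda,0}$.

*Proof.* Averaging does not increase $\sum_kf_i(k)^2$. By Cauchy–Schwarz, $\kappa\tilde f_i(k)^2\le(\kappa/\ell_i)\sum_lf_i(l)^2\le\lambda_i\sum_lf_i(l)^2$. Q.E.D.

### 4.1. Realized Matches

Let $X_j(t)$ and $D_j(t)$ be the increments of $X$ and of $\bar A-MX$ over the first $t$ periods of epoch $j$. Let $\bar X_j$ be the running maximum of $X_j$. The *charge* of the epoch is

$$\chi_j(t)=\big(U^*\!\cdot D_j+c^*\!\cdot X_j\big)^++r_{\max}\Big\|\Big(D_j+b^j-\tfrac t{T_j}b^{j+1}\Big)^-\Big\|_1+nr_{\max}\|\bar X_j-X_j\|_1,\tag{8}$$

with all processes evaluated at $t$.

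**Lemma 3.** *If $t_j$ periods of epoch $j$ have elapsed by time $t$, then $\mathrm{Loss}(t)\le nr_{\max}+\sum_j\chi_j(t_j)$.*

*Proof.* Let $p$ count the pending matches. The realization process maintains

$$M(Y+p+z)=M\bar X,\qquad r\cdot(Y+p+z)\ge r\cdot\bar X\ge r\cdot X,\qquad\|z\|_1\le n.$$

As in Wei et al. (2023, Proposition 3), each pending match contains a type $i$ with $q_i=0$. For such a type, $(Mp)_i\le(M\bar X-\bar A)_i$. Hence $\|p\|_1\le\|(M\bar X-\bar A)^+\|_1$. Writing $D=\bar A-MX$, we obtain

$$\mathrm{Loss}\le U^*\cdot D+c^*\cdot X+r_{\max}\big(n+\|D^-\|_1+n\|\bar X-X\|_1\big).$$

The stocks telescope and $b^0=0$, so $D\ge\sum_j\big(D_j+b^j-(t_j/T_j)b^{j+1}\big)$, where the sum is over the epochs that have begun. Also $\bar X-X\le\sum_j(\bar X_j-X_j)$. The claim follows by subadditivity. Q.E.D.

### 4.2. Margins at the True Rates

In this subsection $\|\cdot\|$ means $\|\cdot\|_{\lambda,0}$. For $U\in\mathcal U$, let $\gamma(U)=(U-U^*)\cdot\lambda=c(U)\cdot x^*\ge0$.

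**Lemma 4.** *Let $T$ be a multiple of $2H$, and let $\kappa\ge40\ln(dH)$. For every $U\in\mathcal U$, the responses of length $H$ satisfy*

$$\inf_u\Big\{T\sum_mc_m(U)\|u_m\|+\sum_iU_i\|g_i\|\Big\}\le26\sqrt\kappa\,\big(\mathrm{FReg}^*_T+T\gamma(U)+nr_{\max}\big).$$

*Proof.* Write $c=c(U)$, $\gamma=\gamma(U)$ and $\Lambda=\mathrm{diag}(\lambda)$. We turn a dual solution of the infimum into a random price path, and test an arbitrary policy against that path.

*Step 1: duality.* For matrix sequences let $\langle\alpha,g\rangle=\sum_k\mathrm{tr}(\alpha(k)\Lambda g(k)^\top)$. The objective is the maximum of $\langle\phi,u\rangle+\langle\alpha,g\rangle$ over sequences on $[0,H)$ whose rows satisfy $\|\phi_m\|\le Tc_m$ and $\|\alpha_i\|\le U_i$. Interchange the infimum and the maximum, and take an optimal $(\phi,\alpha)$. Put

$$K(k)=\sum_{|k|<l<H}\alpha(l),\qquad k\in\mathbb Z.$$

The coefficient of $u(k)$ must vanish, so $\phi(k)=M^\top K(k)$ for $0\le k<H$. The infimum therefore equals

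$$\mathrm{tr}(\Lambda\alpha(0))+\mathrm{tr}(\Lambda K(0))\le\|U\|_1+\mathrm{tr}(\Lambda K(0)).\tag{9}$$

As sequences on $\mathbb Z$,

$$\|M_m^\top K\|\le\sqrt2\,Tc_m,\qquad\|K_i(\cdot+1)-K_i\|\le\sqrt2\,U_i,\qquad\|K_i\|\le\sqrt2\,HU_i.$$

*Step 2: a price path.* Extend the arrivals to an i.i.d. sequence on $\mathbb Z$, and let $V(t)=\sum_k\tilde K(k)(A(t-k)-\lambda)$. Call a block $[2Hl,2H(l+1)]$ *good* if, for all $t$ in it and all $m$ and $i$,

$$|M_m\cdot V(t)|\le4\sqrt\kappa\,Tc_m,\quad|V_i(t+1)-V_i(t)|\le4\sqrt\kappa\,U_i,\quad|V_i(t)|\le4\sqrt\kappa\,HU_i.$$

By Lemmas 1 and 2, a block is bad with probability at most $18dHe^{-\kappa}\le H^{-2}$.

Let $\theta(t)=\mathrm{dist}(t,2H\mathbb Z)/H$. Set $w(t)=\theta(t)V(t)$ on good blocks and $w(t)=0$ on bad ones. On every sample path,

$$w(T)=0,\qquad|M_m\cdot w(t)|\le4\sqrt\kappa\,Tc_m,\qquad|w(t+1)-w(t)|\le8\sqrt\kappa\,U.$$

*Step 3: testing a policy.* For any policy $\pi$, we have $A(t)=My(t)+q(t)-q(t-1)$. Summation by parts gives

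$$\sum_{t=1}^Tw(t)\cdot A(t)\le4\sqrt\kappa\,T\,c\cdot Y(T)+8\sqrt\kappa\sum_{t<T}U\cdot q(t).$$

This holds pathwise, so $\pi$ may anticipate. For $t\le T$,

$$\mathbb E[U\cdot q(t)+c\cdot Y(t)]=t\,U\cdot\lambda-\mathbb E\mathsf R^{\pi,t}\le \mathrm{FReg}^\pi_T+T\gamma,$$

and both terms on the left are nonnegative. Taking the infimum over $\pi$,

$$\sum_{t=1}^T\mathbb E[w(t)\cdot A(t)]\le12\sqrt\kappa\,T\,(\mathrm{FReg}^*_T+T\gamma).\tag{10}$$

*Step 4: evaluating the left side.* We have $\sum_{t=1}^T\theta(t)=T/2$ and

$$\mathbb E[V(t)\cdot A(t)]=\mathrm{tr}(\Lambda\tilde K(0))-\lambda^\top\tilde K(0)\lambda.$$

Three estimates relate this to (9).

- Since $\mathbb EV_i(t)^2\le2H^2U_i^2$, Cauchy–Schwarz shows that removing the bad event changes this expectation by at most $2\|U\|_1$.
- Since $\lambda=Mx^*$, Lemma 2 bounds each entry of $\lambda^\top\tilde K(0)$ by $2T\,c\cdot x^*=2T\gamma$. Hence $|\lambda^\top\tilde K(0)\lambda|\le2T\gamma$.
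- By Cauchy–Schwarz, $\lambda_i|\tilde K_{ii}(0)-K_{ii}(0)|\le\lambda_i\sqrt{\ell_i-1}\,\big(\sum_l\alpha_{ii}(l)^2\big)^{1/2}\le\sqrt\kappa\,U_i$.

With (10), these bound (9) by

$$24\sqrt\kappa\,(\mathrm{FReg}^*_T+T\gamma)+2T\gamma+(3+\sqrt\kappa)\|U\|_1.$$

Since $\|U\|_1\le2nr_{\max}$, the lemma follows. Q.E.D.

Lemma 4 pays for margins that are a small multiple of the standard deviations. We need a large multiple, and we obtain it by slowing the response down.

**Proposition 1.** *Let $H\le T$ be powers of two, and let $\kappa\ge40\ln(dH)$. There is a response $u^\circ$ of length $H$ such that $s^\circ_m=\sqrt\kappa\|u^\circ_m\|_{\lambda,\kappa}$ and $b^\circ_i=\sqrt\kappa\|g^\circ_i\|_{\lambda,\kappa}$ satisfy*

$$T\,G(600s^\circ,600b^\circ/T;\lambda)\le C\kappa^2\big(\mathrm{FReg}^*_{T/2}+nr_{\max}\big).\tag{11}$$

*Proof.* Let $\rho=1/(26\sqrt\kappa)$. Let $\beta$ be the least power of two with $2400\sqrt{\kappa/\beta}\le\rho$, so $\beta\le C\kappa^2$.

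If $H<\beta$, take $u^\circ=0$. Then $b_i^\circ\le\sqrt{\kappa(H+\kappa)}$, and (11) follows from $G(0,b;\lambda)\le2r_{\max}\|b\|_1$.

Otherwise put $H'=H/\beta$ and $T'=2T/\beta$. Apply the minimax theorem to (3), and then Lemma 4 for each $U$. The terms $T'\gamma(U)$ cancel. We obtain a response $u'$ of length $H'$ with

$$T'\,G\big((\rho\|u'_m\|)_m,\ (\rho\|g'_i\|/T')_i;\ \lambda\big)\le \mathrm{FReg}^*_{T'}+nr_{\max},$$

where the infimum over $u'$ is attained by (4). We may take $u'(H'-1)=0$, since this matrix does not affect $g'(k)$ for $k<H'$.

Define $u(k)=u'(\lfloor k/\beta\rfloor)/\beta$ for $0\le k<H$. Its residual interpolates $g'$ linearly. Hence $\|u_m\|=\|u'_m\|/\sqrt\beta$ and $\|g_i\|\le\sqrt{2\beta}\,\|g'_i\|$.

Extend $u$ and $g$ by zero, and let $u^\circ$ be $\tilde u$ restricted to $[0,H)$. Its residual is $\tilde g(k)$ plus the diagonal matrix with entries $(\ell_i-1-k)^+/\ell_i$. Each row of this diagonal term has $\|\cdot\|_{\lambda,\kappa}$-norm at most $\sqrt{2\kappa}$. By Lemma 2 and the choice of $\beta$,

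$$600s^\circ_m\le\rho\|u'_m\|,\qquad600b^\circ_i/T\le\rho\|g'_i\|/T'+900\kappa/T.$$

So the left side of (11) is at most $\frac\beta2(\mathrm{FReg}^*_{T'}+nr_{\max})+1800\kappa nr_{\max}$. Finally, $T'\le T/2$. Q.E.D.

### 4.3. Margins Learned from a Sample

Let $\Delta_j$ be the right side of (11) for $T=T_j$ and $\kappa=\kappa_j$. It is nondecreasing in $j$.

**Lemma 5.** *For each $j\ge2$ there is an event $\mathcal E_j$, of probability at least $1-C(dT_j)^{-9}$, on which:*

1. *both $G(3s^j,6b^j/T_j;\nu_{j-2})$ and $G(0,0;2\nu_{j-1}-\nu_{j-2})$ are at most $2\Delta_j/T_j$;*
2. *throughout epoch $j$, the sums over $k$ in (6) and (7) are bounded in absolute value by $s^j$ and $b^j$, respectively.*

*Proof.* Write $T=T_j$, $\kappa=\kappa_j$, $\nu=\nu_{j-2}$ and $\nu'=\nu_{j-1}$. The samples have sizes $T/4$ and $T/2$. By Chernoff's bounds, $\lambda\le2\nu+8\kappa/T$ and $\nu\le2\lambda+8\kappa/T$, except with probability $2ne^{-\kappa/4}$. In that case all sequences of length $T$ satisfy

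$$\tfrac13\|f\|_{\lambda,\kappa}\le\|f\|_{\nu,\kappa}\le3\|f\|_{\lambda,\kappa}.\tag{12}$$

For part 1, we show that the response $u^\circ$ of Proposition 1, with $H=T$, also absorbs sampling error. Averaging the definition of $g^\circ(k)$ over $0\le k<T$ gives

$$I=MP+Q/T,\qquad P=\sum_k\Big(1-\frac{k+1}T\Big)u^\circ(k),\qquad Q=\sum_kg^\circ(k).$$

Apply Lemma 1(b) to each row of $P$ and $Q$ and to each sample. Except with probability $Cde^{-\kappa}$, both $\mu=\nu$ and $\mu=2\nu'-\nu$ satisfy $|P(\mu-\lambda)|\le24s^\circ$ and $|Q(\mu-\lambda)|\le24b^\circ$. Since $M^\top(U-U^*)=c(U)-c^*$, every $U\in\mathcal U$ then satisfies

$$|(U-U^*)\cdot(\mu-\lambda)|\le24\,(c(U)+c^*)\cdot s^\circ+24\,(U+U^*)\cdot b^\circ/T.$$

Using both parts of (3),

$$G(540s^\circ,540b^\circ/T;\mu)\le2\,G(600s^\circ,600b^\circ/T;\lambda)\le2\Delta_j/T.$$

Taking $\mu=2\nu'-\nu$ gives the second bound of part 1. By (12), the margins of $u^\circ$ at $(\nu,\kappa)$ are at most $(90s^\circ,90b^\circ)$. Since $u^j$ minimizes $G(3s,6b/T;\nu)$, taking $\mu=\nu$ gives the first bound.

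For part 2, condition on $\nu$. This fixes $u^j$, while $\nu'$ and the arrivals of epoch $j$ keep their laws. Let $f$ be a row of $u^j$ or of its residual, and write $A-\nu'=(A-\lambda)-(\nu'-\lambda)$. By Lemma 1 and (12), except with probability $4e^{-\kappa}$,

$$\Big|\sum_{k<t}f(k)\cdot(A(t-k)-\nu')\Big|\le10\sqrt\kappa\,\|f\|_{\lambda,\kappa}\le30\sqrt\kappa\,\|f\|_{\nu,\kappa}.$$

A union bound over the rows and over $t\le T$ completes the proof. Q.E.D.

**Proposition 2.** *Let $j\ge2$ and $t\le T_j$. On $\mathcal E_j\cap\mathcal E_{j+1}$ we have $\chi_j(t)\le5\Delta_{j+1}$. On every sample path, $\chi_j(t)\le C(dT_j)^4r_{\max}$.*

*Proof.* Let $G_j=G(s^j,b^{j+1}/T_j;\nu_{j-1})$ be the cost of the program that determines the base rate $x$. Joint convexity gives the reflection inequality

$$G_j\le\tfrac13G(3s^j,0;\nu_{j-2})+\tfrac13G(0,3b^{j+1}/T_j;\nu_{j-1})+\tfrac13G(0,0;2\nu_{j-1}-\nu_{j-2}).\tag{13}$$

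Note that $3/T_j=6/T_{j+1}$. So on $\mathcal E_j\cap\mathcal E_{j+1}$, Lemma 5 gives $T_jG_j\le2\Delta_{j+1}$.

On the same event $|x(t)-x|\le s^j\le x$, so $0\le x(t)\le2x$. The last term of (8) therefore vanishes. With $\omega$ as in (5), equation (7) gives

$$D_j(t)+b^j-\tfrac t{T_j}b^{j+1}\ge-T_j\,\omega,$$

$$U^*\cdot D_j(t)+c^*\cdot X_j(t)\le T_j\,U^*\cdot(\nu_{j-1}-Mx+\omega)+U^*\cdot b^j+2T_j\,c^*\cdot x.$$

Hence $\chi_j(t)\le2T_jG_j+U^*\cdot b^j$ by (5). By (3) and Lemma 5, $U^*\cdot b^j\le\Delta_j/3$. This proves the first bound.

For the second bound, compare $u^j$ with the zero response. By (4),

$$\|s^j\|_1+\|b^j\|_1/T_j\le Cn\kappa_j.\tag{14}$$

Then (4) and (5) give $\|x\|_1\le1+\|\omega\|_1\le Cn^2\kappa_j$. We always have $|x(t)-x|\le T_js^j\le T_jx$. So $\chi_j(t)\le Cn^3\kappa_jT_j^2r_{\max}\le C(dT_j)^4r_{\max}$. Q.E.D.

### 4.4. Proof of Main Results

*Proof of Theorem 1.* By (14), epochs 0 and 1 are charged at most $Cn\kappa_2r_{\max}$. Any later epoch that begins by time $T$ has $T_j\le T$. By Lemma 5 and Proposition 2, its expected charge is at most

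$$5\Delta_{j+1}+Cr_{\max}\le C\log^2(dT)\,(\mathrm{FReg}^*_T+nr_{\max}).$$

There are at most $\log_2T$ such epochs, and Lemma 3 completes the proof. Q.E.D.

*Proof of Corollary 1.* The proof of Wei et al. (2023, Corollary 1) bounds the fluid regret of their known-rate policy by $C(B+\sqrt nBr_{\max}/\epsilon')$ at all times. Apply Theorem 2, using $\epsilon'\le\epsilon\le1/n$. Q.E.D.

Below we use the following bound (Wei et al., 2023, Appendix C.4). If $\nu$ is the mean of $S$ independent arrivals, then

$$\mathbb P\{\|\nu-\lambda\|_2\ge a\}\le2\exp(-Sa^2/8).\tag{15}$$

*Proof of Corollary 2.* The first claim follows from (1) and Theorem 2. For the second, we bound $\Gamma_\infty$.

When $\bar A(\tau)$ lies in the cone of tight columns, rounding down a basic solution gives $\mathsf R^{*,\tau}\ge U^*\cdot\bar A(\tau)-nr_{\max}$. Take any policy $\pi'$ and put $R=\mathrm{Reg}^{\pi'}_\infty+nr_{\max}$. By (15), $\mathbb E\,\mathrm{Loss}(\tau)\le R+o(1)$ as $\tau\to\infty$. In particular, $U^*_{\min}\mathbb E\|q(\tau)\|_1\le R+o(1)$.

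Fix $t$. The expected reward of $\pi'$ in $(\tau,\tau+t]$ is at least $t\,r\cdot x^*-R-o(1)$. At most $\|q(\tau)\|_1$ of the matches in this interval use an earlier agent. The others form a matching of the $t$ new arrivals. So the same expected reward is at most $\mathbb E\mathsf R^{*,t}+r_{\max}\mathbb E\|q(\tau)\|_1$. Letting $\tau\to\infty$ gives $\Gamma_\infty\le(1+r_{\max}/U^*_{\min})R$. Now take the infimum over $\pi'$. Q.E.D.

## 5. An Exponential Separation

The network for Theorem 3 has two sides $\sigma\in\{1,2\}$. Side $\sigma$ has a hub type $z_\sigma$ and $k$ pairs of types $a_{\sigma j},b_{\sigma j}$. There is also one flexible type $f$. The matches $\{a_{\sigma j},b_{\sigma j},z_\sigma\}$ and $\{f,z_\sigma\}$ have reward 1. Self-matches have reward 0.

Let $\eta\le10^{-5}$ and $\rho=(1-\eta)/(6k)$. The rate vector $\lambda^1$ is:

| Type | $z_1,\ z_2$ | $f$ | $a_{1j}$ | $b_{1j}$ | $a_{2j}$ | $b_{2j}$ |
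|---|---|---|---|---|---|---|
| Rate | $k\rho$ | $\eta$ | $\rho+\eta/k$ | $\rho+3\eta/k$ | $\rho-3\eta/k$ | $\rho-\eta/k$ |

The vector $\lambda^2$ is obtained by exchanging the sides.

Under $\lambda^1$, hub $z_1$ is scarce in the long run, so flexible agents should use $z_2$. Early on, random imbalances within the $k$ pairs leave *both* hubs in surplus, except with probability exponentially small in $k$. An informed planner can therefore match flexible agents at once, at almost no risk. A blind planner must either delay them or guess which hub will become scarce.

*Proof of Theorem 3.* By symmetry, we work under $\lambda^1$ unless stated otherwise.

*The gap.* Let $U^*$ equal 1 on $z_1$, on $f$ and on every $a_{2j}$, and 0 elsewhere. This vector is dual feasible. The match $\{f,z_1\}$ has $c^*_m=1$, and the other matches of reward 1 are tight. The cone of tight columns consists of the $\nu\ge0$ with

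$$\sum_j\min(\nu_{a_{1j}},\nu_{b_{1j}})\ge\nu_{z_1},\qquad\nu_{b_{2j}}\ge\nu_{a_{2j}}\ \ \text{for all }j,\qquad\nu_{z_2}\ge\nu_f+\sum_j\nu_{a_{2j}}.$$

At $\lambda^1$ the slacks are $\eta$, $2\eta/k$ and $2\eta$. Changing each coordinate by at most $\eta/(2k)$ preserves all the inequalities. So $U^*$ is optimal and $\epsilon\ge\eta/(2k)\ge\eta/n$.

*The informed policy.* Let $Z_\sigma$ and $F$ count the arrivals of $z_\sigma$ and $f$ by time $t$. Let $S_\sigma=\sum_j\min(\bar A_{a_{\sigma j}},\bar A_{b_{\sigma j}})$ count the complete pairs. A matching that uses $\{f,z_\sigma\}$ exactly $N_\sigma$ times has reward at most

$$\min(Z_1,S_1)+S_2+N_1+N_2,\qquad\text{where }N_1+N_2\le F.\tag{16}$$

Consider the policy that performs a triple or $\{f,z_2\}$ whenever it can, and nothing else. On side 2, either all hubs are used, or all complete pairs and flexible agents are. Side 1 is similar. With $W=S_2+F-Z_2$, the reward is therefore

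$$\min(Z_1,S_1)+\min(Z_2,S_2+F)=\min(Z_1,S_1)+S_2+F-W^+.\tag{17}$$

By (16), the regret at time $t$ is at most $\mathbb EW^+$.

Let $I_j=\bar A_{a_{2j}}-\bar A_{b_{2j}}$. From $\min(a,b)=(a+b-|a-b|)/2$ we get

$$\mathbb EW=-\eta t-\tfrac12\sum_j\mathbb E|I_j|.$$

Each $I_j$ is a sum of $t$ independent terms in $[-1,1]$ with variance $v\in[1/(4k),1/k]$. Its fourth central moment is at most $3(tv)^2+4tv$. By Hölder's inequality,

$$\mathbb E|I_j|\ge\tfrac12\mathbb E|I_j-\mathbb EI_j|\ge\frac{tv}{2\sqrt{3tv+4}}.$$

Hence $-\mathbb EW\ge\eta t+\min(t,\sqrt{kt})/C$.

Changing one arrival changes $W$ by at most 2. McDiarmid's inequality gives $\mathbb P\{W-\mathbb EW\ge a\}\le e^{-a^2/(2t)}$. Integrating, for an absolute constant $c_1>0$,

$$\mathbb EW^+\le2\sqrt t\,\exp\big(-\eta^2t/2-c_1\min(t,k)\big)\le C\big(1+e^{-c_1k}/\eta\big).$$

Take $c_0=c_1/7$. Since $n\le7k$, the condition $\eta\ge e^{-c_0n}$ gives $\sup_t\mathbb EW^+\le C$. This proves part 1.

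*Blind policies.* Fix a nonanticipating policy, and let $R$ be the larger of its two regrets. Let $\mathbb P_\sigma$ and $\mathbb E_\sigma$ refer to $\lambda^\sigma$. Put $t_0=\lfloor1/(4000\eta^2)\rfloor$.

First, the policy cannot delay many flexible agents. The hindsight reward is at least (17), and the policy's reward is at most (16). Thus

$$\mathbb E_1[F(t_0)-N_1(t_0)-N_2(t_0)]\le R+C.$$

Second, it cannot often use the wrong hub. Its reward at time $t\ge t_0$ is at most $U^*\cdot\bar A(t)-N_1(t_0)$. On the other hand, (17) equals $U^*\cdot\bar A(t)$ whenever $\bar A(t)$ lies in the cone above. By (15), the contrary event has probability $o(1/t)$. Letting $t\to\infty$ gives $\mathbb E_1N_1(t_0)\le R$. By symmetry, $\mathbb E_2N_2(t_0)\le R$. Adding the three bounds,

$$\mathbb E_1[F(t_0)-N_2(t_0)]+\mathbb E_2[N_2(t_0)]\le3R+C.\tag{18}$$

Third, it cannot tell the rates apart by time $t_0$. We have

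$$\mathrm{KL}(\lambda^1\|\lambda^2)\le\sum_i\frac{(\lambda^1_i-\lambda^2_i)^2}{\lambda^2_i}\le500\eta^2.$$

By Pinsker's inequality, the two laws of the history up to $t_0$ are within total variation distance $1/4$. By Chebyshev's inequality, $\mathbb P_1\{F(t_0)\ge\eta t_0/2\}\ge3/4$. Restrict both laws to this history. Since $0\le N_2\le F$, the left side of (18) is at least

$$\int F(t_0)\,d(\mathbb P_1\wedge\mathbb P_2)\ge\eta t_0/4.$$

For $\eta_0$ small enough, this gives $R\ge1/(C\eta)$. Q.E.D.

## 6. Conclusion

The two standard benchmarks give opposite answers about the value of knowing the arrival rates. Against the fluid relaxation, this knowledge is worth at most a polylogarithmic factor on every instance, apart from rounding. Against the hindsight optimum it can be worth an exponential factor. An analysis that passes through the fluid bound cannot detect that loss.

Several questions remain. We do not know whether the logarithmic factors in Theorems 1 and 2 are necessary. Our policies solve large conic programs, and we have not tuned their constants for practical use; a price-based policy with the same guarantee would be valuable. Finally, Theorem 3 uses three-way matches, and we do not know whether two-way networks admit such a separation.

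## Appendix A: Constant Regret under a Positive Gap

### A.1. The Policy

Let $C_0$ be a sufficiently large absolute constant. For a probability vector $\nu$ with $\epsilon(\nu)>0$, put $L=C_0d/\epsilon(\nu)$. Let $H$ be the power of two in $[L^{20},2L^{20})$, and let $\kappa=40\ln(dH)$. Let $U^\nu$ be the dual optimum for $\nu$.

The *stationary program* at $\nu$ is

$$\min\ U^\nu\cdot b\quad\text{s.t.}\quad Mx=\nu,\quad x\ge s,\quad g(H)=0.\tag{19}$$

Its variables are a base rate $x$ and a response $u$ of length $H$, both supported on the matches that are tight for $U^\nu$. Here $(s,b)$ are the margins of $u$ at $(\nu,\kappa)$. Every feasible solution has $Ms\le\nu$. So the definition of $g$ gives

$$b_i\le30\sqrt{\kappa(H+\kappa)}+H\le2H.\tag{20}$$

The policy follows Algorithm 1 until the start of the first epoch $J\ge2$ at which $\nu=\nu_{J-1}$ has a positive gap, $T_J\ge L^{200}$, and (19) is feasible. It then *commits* to an optimal solution $(x,u)$.

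- In epoch $J$ it follows Algorithm 1, with the stock $b$ of (19) as $b^{J+1}$.
- Afterwards it schedules by (6) with $(x,u,\nu)$ in a single unending phase, where $u(k)=0$ for $k\ge H$.
- At the end of each epoch $j\ge J$, it raises an *alarm* if $\|\nu_j-\nu_{j-1}\|_2>T_j^{-1/3}$. After an alarm it sets aside all waiting agents and starts a new *run* from scratch.

Lemma 3 applies within a run. The charge $\chi_\infty(t)$ of the unending phase is (8) with $b^j=b$ and without the term in $b^{j+1}$.

### A.2. The Stationary Phase

Assume $\mathrm{FReg}^*_\infty<\infty$, since otherwise Theorem 2 is trivial. Call $\nu$ *accurate* if $\|\nu-\lambda\|_2\le L^{-60}$. In that case $U^\nu=U^*$, $\nu/2\le\lambda\le2\nu$, and $\kappa\le C\log(d/\epsilon)$.

**Lemma 6.** *If $\nu$ is accurate, then (19) is feasible and its value is at most $\Delta:=C\kappa^2(\mathrm{FReg}^*_\infty+nr_{\max})$.*

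*Proof.* Apply Proposition 1 with this $H$ and a large $T$. Let $x$ attain $\Phi(600s^\circ,600b^\circ/T;\lambda)$. After adding self-matches, we may assume $Mx+600b^\circ/T-\lambda=\omega\ge0$. By (5),

$$T\,c^*\cdot x+600\,U^*\cdot b^\circ+Tr_{\max}\|\omega\|_1\le\Delta.$$

So $x$ stays bounded as $T\to\infty$. The same holds for $u^\circ$, because $600s^\circ\le x$, and hence for $b^\circ$. A subsequential limit $(x^\circ,u^\circ)$ is supported on tight matches and satisfies

$$Mx^\circ=\lambda,\qquad x^\circ\ge600s^\circ,\qquad600\,U^*\cdot b^\circ\le\Delta.$$

It remains to make the residual vanish at lag $H$. Let $e_i$ be the $i$th basis vector, and choose $x^{i,\pm}\ge0$ on tight matches with $Mx^{i,\pm}=\nu\pm\epsilon(\nu)e_i$. The matrix $E$ with columns $(x^{i,+}-x^{i,-})/(2\epsilon(\nu))$ satisfies $ME=I$. Its entries are at most $L$ in absolute value.

In the rest of the proof, norms are $\|\cdot\|_{\lambda,\kappa}$ and sequences are zero at negative lags. With $h=\lceil L^8\rceil$, define

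$$u'(k)=u^\circ(k)-\frac1h\sum_{l=1}^hu^\circ(k-l)+\frac Eh\mathbf 1_{\{k<h\}}.$$

Its residual is $g'(k)=\frac1h\sum_{l=1}^h\big(g^\circ(k)-g^\circ(k-l)\big)$, so $\|g'_i\|\le2\|g^\circ_i\|$. The increments of $g^\circ$ are $I$ at lag 0 and $-Mu^\circ(k-1)$ at lag $k\ge1$. Since $\sum_mM_{im}\|u^\circ_m\|\le1$, we also have $\|g'_i\|\le3h\sqrt\kappa$.

Next define

$$u''(k)=\Big(1-\frac{k+1}H\Big)u'(k)+\frac{Eg'(k)}H.$$

Its residual is $(1-k/H)g'(k)$, which vanishes at $k=H$. For $C_0$ large,

$$\|u''_m\|\le2\|u^\circ_m\|+\Big(\frac{L^2}h+\frac{\kappa nL^2}{h^2}\Big)^{1/2}+\frac{3nLh\sqrt\kappa}H\le2\|u^\circ_m\|+2L^{-3}.$$

So the margins of $u''$ at $(\nu,\kappa)$ satisfy $b\le600b^\circ$ and $s\le300s^\circ+L^{-2}\mathbf 1_*$, where $\mathbf 1_*$ is the indicator of the tight matches.

The vector $2\nu-\lambda-2L^{-2}M\mathbf 1_*$ is within $\epsilon(\nu)$ of $\nu$. It therefore equals $Mx'$ for some $x'\ge0$ on tight matches. Put $x=(x^\circ+x')/2+L^{-2}\mathbf 1_*$. Then $(x,u'')$ is feasible for (19), with value at most $\Delta$. Q.E.D.

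**Lemma 7.** *Conditional on committing with an accurate $\nu$, and ignoring alarms, $\mathbb E\chi_\infty(t)\le\Delta+Cr_{\max}$ for all $t$.*

*Proof.* Let $f$ be a row of $u$ or $g$, and let $a$ be its margin. Accuracy gives $\sqrt\kappa\|f\|_{\lambda,\kappa}\le a/20$ and $\sum_k|f(k)\cdot(\lambda-\nu)|\le a/2$.

Write $X$ and $D$ for the increments over the phase. Only tight matches are scheduled, so $c^*\cdot X=0$. Since $Mx=\nu$ and $g(k)=0$ for $k\ge H$, equation (7), Lemma 1(a) and (20) give

$$\mathbb E(|D_i(t)|-b_i)^+\le He^{-9\kappa}.$$

So the first two terms of (8) have expectation at most $U^*\cdot b+Cr_{\max}$.

For the third term, $\bar X_m(t)-X_m(t)\le\sum_{l=1}^t(X_m(t)-X_m(t-l))^-$. If $x_m=0$, then $u_m=0$ and there is nothing to bound. Otherwise the $l$th difference has mean at least $lx_m/2$.

The coefficient sequence of its centered part is a sum of $l$ shifts of $u_m$, restricted to the arrivals of the phase. It has at most $l+H$ nonzero terms, each a sum of at most $H$ terms of $u_m$. By the triangle inequality, and by Cauchy–Schwarz when $l\ge H$, its norm is at most $\min(l,\sqrt{2lH})\,x_m/(20\sqrt\kappa)$. Since $x_m\le1$, Lemma 1(a) gives

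$$\mathbb E[\bar X_m(t)-X_m(t)]\le\sum_{l\ge1}l\exp\Big(-9\kappa\max\big(1,\sqrt{l/(2H)}\big)\Big)\le CH^2e^{-\kappa}.$$

Summing over $m$ bounds the expected third term by $Cr_{\max}$. Lemma 6 bounds $U^*\cdot b$ by $\Delta$. Q.E.D.

### A.3. Proof of Theorem 2

Consider one run, and let $\tau$ be its alarm time. By (15), epoch $j$ ends in an alarm with probability at most $4\exp(-T_j^{1/3}/64)$. This can happen only if $T_j\ge C_0^{200}$. Hence $\mathbb P\{\tau<\infty\}\le1/2$ and $\mathbb E[\tau;\tau<\infty]\le C$. The event $\{\tau<\infty\}$ thus contributes at most $Cr_{\max}$ to the expected loss of the run.

On $\{\tau=\infty\}$, any commitment is almost surely accurate. Indeed $\nu_j\to\lambda$, so

$$\|\nu_{J-1}-\lambda\|_2\le\sum_{j\ge J}T_j^{-1/3}\le5T_J^{-1/3}\le L^{-60}.$$

Charges are nonnegative. We may therefore ignore alarms and bound the charges of the epochs before $J$, together with those of epoch $J$ and the stationary phase when the commitment is accurate.

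Proposition 2 covers the epochs before $J$. In epoch $J$ only the middle term of (13) changes. By (20), $\nu_{J-1}-3b/T_J$ lies in the cone of tight columns. Hence

$$G(0,3b/T_J;\nu_{J-1})=3U^*\cdot b/T_J\le3\Delta/T_J.$$

The same proof then gives $\chi_J\le C(\Delta_J+\Delta)$ on $\mathcal E_J$. The sample-path bound of Proposition 2 also remains valid, by (20).

Let $j_0=O(\log(d/\epsilon))$ be the first index with $T_{j_0}\ge(2C_0d/\epsilon)^{200}$. The epochs up to $j_0$ have total expected charge at most

$$C\log^3(d/\epsilon)\,(\mathrm{FReg}^*_\infty+nr_{\max}).$$

For $j\ge j_0$, suppose $\|\nu_{j-1}-\lambda\|_2\le T_j^{-1/3}$. Then $\nu_{j-1}$ is accurate and $T_j\ge L^{200}$, so $J\le j$ by Lemma 6. Hence $\mathbb P\{J>j\}\le2\exp(-T_j^{1/3}/16)$. By the sample-path bound and $T_j\ge d$, the epochs $j_0<j\le J$ contribute at most $Cr_{\max}$ in expectation. The stationary phase contributes at most $C\log^2(d/\epsilon)(\mathrm{FReg}^*_\infty+nr_{\max})$, by Lemma 7.

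By Lemma 3, the expected loss of one run obeys the bound of the theorem at every time. Losses add over runs, each run sees fresh arrivals, and the expected number of runs is at most two. Q.E.D.
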